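# On the Convergence Rate of Sufficient Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence rate for the sufficient graphical model of Li and Kim (2023), in corrected form. A correction is necessary: as printed, their Hilbert–Schmidt bound is false, even for Gaussian kernels. One algebraic identity, applied once to each step of the estimator, shows that the error is an explicit bias plus a remainder of the claimed order. The claimed rate therefore holds in operator norm, and we determine exactly when it holds in Hilbert–Schmidt norm. Under the model assumptions of Li and Kim, we also recover the claimed Hilbert–Schmidt rate by squaring one tuning parameter. We need no eigenvalue separation. We do need second moments of the first-level kernels, and we show that first moments do not suffice.

## 1. Introduction

In this paper we simplify and correct the asymptotic theory of the sufficient graphical model.

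Let $X=(X^1,\dots,X^p)$ be a random vector, and let $X^{-(i,j)}$ be $X$ without its $i$th and $j$th components. The edge set $\mathcal E$ of its graph is defined by
$$(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}.$$
Li and Kim (2023) estimate $\mathcal E$ in two steps. They reduce $X^{-(i,j)}$ to a short vector by generalized sliced inverse regression (Lee, Li and Chiaromonte, 2013). They then threshold the conjoined conditional covariance operator of Fukumizu et al. (2008), computed from the reduced data.

Their main theorem, the last theorem of their Section 5.3, concerns regularization parameters $\eta_n,\epsilon_n$ for the first step and $\delta_n$ for the second. It asserts that the operator is estimated with Hilbert–Schmidt error $O_P(b_n)$ when $\delta_n\asymp b_n$, where
$$b_n=\eta_n^{-3/2}\epsilon_n^{-1}n^{-1}+a_n,\qquad a_n=\eta_n^{-1}n^{-1/2}+\eta_n+\epsilon_n .$$
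They derive it from five preliminary theorems. Our comparisons refer to the main text of the July 2023 version; we have not consulted its supplement or the journal version.

Each step has also been studied separately. For the first, see Fukumizu, Bach and Gretton (2007) and Li and Song (2017). Choi, Tang and Li (2026) obtain faster rates for related estimators, assuming bounded kernels and polynomial eigenvalue decay. For the second, Tang and Li (2026) and Chen, Tang and Li (2026) derive limiting distributions when the conditioning variable is observed. The latter paper isolates a multiple of an isometry inside the regression operator, and Li and Kim themselves note that this operator need not be Hilbert–Schmidt. Our first counterexample rests on that observation.

Since the printed theorem is false, we prove a sharp replacement. The proof expands a regularized quadratic form around the population ridge coefficients. Such residual decompositions are standard in kernel ridge regression (Caponnetto and De Vito, 2007; see also Choi, Tang and Li, 2026). The simplification is that one expansion handles both steps and the passage between them. Apart from Chebyshev's inequality and Weyl's eigenvalue inequality, the argument is algebra. It uses no intermediate oracle estimator and no perturbation theory for square roots or spectral projections.

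Sections 2 to 4 describe the model and the estimator. Section 5 states the results, Section 6 gives two counterexamples, and Section 7 concludes. The proofs are in the Supplementary Material appended below, where Sections S1 to S3 contain the whole proof of the main theorem.

## 2. Sufficient graphical model

Fix a pair $(i,j)$ and write $Y=(X^i,X^j)$ and $Z=X^{-(i,j)}$. A function $U$ of $Z$ is *sufficient* if $Y\perp\!\!\!\perp Z\mid U$. The conditional laws of $Y$ given $Z$ and given $U$ then coincide, so one factorizes exactly when the other does. Hence
$$(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid U,$$
and the sufficient graphical model uses the right-hand side as its criterion.

## 3. Estimation: population-level development

All kernels are measurable and all Hilbert spaces are separable. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Inverses of covariance operators are Moore–Penrose inverses. For random elements of Hilbert spaces, $\operatorname{cov}(\xi,\zeta)=E[(\xi-E\xi)\otimes(\zeta-E\zeta)]$. The covariance operators below vanish on the orthogonal complements of the centered spaces used by Li and Kim, so we may work in the full reproducing kernel Hilbert spaces.

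### 3.1 Step 1: Nonlinear dimension reduction

Let $\kappa_Z,\kappa_Y$ be kernels with spaces $\mathcal H_Z,\mathcal H_Y$. Let $\Sigma_{ZZ},\Sigma_{ZY},\Sigma_{YZ},\Sigma_{YY}$ be the covariance operators of $\phi=\kappa_Z(\cdot,Z)$ and $\kappa_Y(\cdot,Y)$, and abbreviate $C=\Sigma_{ZZ}$.

**Assumption 1** (First-level kernels). $E[\kappa_Z(Z,Z)^2]<\infty$ and $E[\kappa_Y(Y,Y)^2]<\infty$.

This holds for every bounded kernel, including the Gaussian kernel that Li and Kim use. Their theorem asks only for first moments, which Section 6 shows to be insufficient.

**Assumption 2** (First-level operators). $\Sigma_{ZY}$ has finite rank $d\ge1$, and
$$\operatorname{ran}\Sigma_{ZY}\subseteq\operatorname{ran}C^2,\qquad \operatorname{ran}\Sigma_{YZ}\subseteq\operatorname{ran}\Sigma_{YY}.$$

Because the rank is finite, $Q=\Sigma_{YY}^{-1}\Sigma_{YZ}$ is bounded. The operator $M=\Sigma_{ZY}Q=Q^*\Sigma_{YY}Q$ has the same null space as $\Sigma_{YZ}$, and hence the same range as $\Sigma_{ZY}$. Generalized sliced inverse regression solves
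$$Mf_r=\lambda_rCf_r,\qquad \langle f_r,Cf_s\rangle=1\{r=s\},\qquad\lambda_1\ge\dots\ge\lambda_d>0 .$$
The functions $f_1,\dots,f_d$ form a basis of $C^{-1}\operatorname{ran}\Sigma_{ZY}$, which lies in $\operatorname{ran}C$. Let $F:\mathbb R^d\to\mathcal H_Z$ have columns $f_r$, and let $\Lambda=\operatorname{diag}(\lambda_r)$. Then
$$F^*CF=I,\qquad M=CF\Lambda F^*C,\qquad F=CW\tag{1}$$
for some $W:\mathbb R^d\to\mathcal H_Z$. The reduced predictor is $U=F^*\phi=(f_1(Z),\dots,f_d(Z))$.

### 3.2 Step 2: The conjoined conditional covariance operator

Put $V_0=U$, $V_1=(X^i,U)$ and $V_2=(X^j,U)$. Let $\kappa_0$ be a kernel on $\mathbb R^d$ and $\kappa_1,\kappa_2$ kernels on $\mathbb R^{1+d}$, with spaces $\mathcal H_0,\mathcal H_1,\mathcal H_2$. Write $\xi_k=\kappa_k(\cdot,V_k)$ and $\Sigma_{kl}=\operatorname{cov}(\xi_k,\xi_l)$.

**Assumption 3** (Second-level kernels). Each $\kappa_k$ is *transparent*: the function $s\mapsto\kappa_k(s,t)$ is twice differentiable, its gradient vanishes at $s=t$, and its Hessian is bounded uniformly in $(s,t)$.

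**Assumption 4** (Second-level operators). $\Sigma_{0k}=\Sigma_{00}R_k$ for bounded operators $R_k$, $k=1,2$.

The target, denoted $\Sigma_{\ddot X^i\ddot X^j|U^{ij}}$ by Li and Kim, is
$$\Sigma_{12|U}=\Sigma_{12}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{02}=\Sigma_{12}-R_1^*\Sigma_{00}R_2 .$$
Assumptions 2 to 4 are all hypotheses of their theorem.

## 4. Estimation: sample-level implementation

We observe $n$ independent copies of $X$. Sample means and covariances are denoted by $E_n$ and $\operatorname{cov}_n$, and sample covariance operators carry hats.

### 4.1 Implementation of step 1

Let
$$\hat M=\hat\Sigma_{ZY}(\hat\Sigma_{YY}+\epsilon_nI)^{-1}\hat\Sigma_{YZ},$$
and let $G$ be either $(\hat C+\eta_nI)^{-1}$ or $\hat C(\hat C+\eta_nI)^{-2}$. The first choice is ordinary Tychonoff regularization. The second is the operator form of the Gram matrix formula in Section 4.1 of Li and Kim, with the factors of $n$ restored. By the spectral theorem, both are positive semidefinite and satisfy
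$$\|G\|\le\eta_n^{-1},\qquad\|I-G\hat C\|\le1,\qquad\|(I-G\hat C)\hat C\|\le2\eta_n.\tag{2}$$
Let the columns of $\hat\Phi$ be $d$ leading orthonormal eigenvectors of $G^{1/2}\hat MG^{1/2}$, and let $\hat\Lambda$ be the diagonal matrix of the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$. The estimate of $F$ is $\hat F=G^{1/2}\hat\Phi$, so that
$$G\hat M\hat F=\hat F\hat\Lambda,\qquad\hat F^*\hat M\hat F=\hat\Lambda.\tag{3}$$

Eigenfunctions must be aligned before they can be compared. Let $\mathcal T$ be the group of orthogonal matrices commuting with $\Lambda$, let $T_n$ minimize $\|\hat F-FT\|$ over $T\in\mathcal T$, and set $\hat U=T_n\hat F^*\phi$. When the $\lambda_r$ are distinct, this is the usual choice of signs. For radial second-level kernels, alignment does not change the norms that are thresholded.

### 4.2 Implementation of step 2

Define $\hat\xi_k$ by putting $\hat U$ in place of $U$ in $\xi_k$, and let $\hat\Sigma_{kl}=\operatorname{cov}_n(\hat\xi_k,\hat\xi_l)$. The estimator is
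$$\hat\Sigma_{12|\hat U}=\hat\Sigma_{12}-\hat\Sigma_{10}(\hat\Sigma_{00}+\delta_nI)^{-1}\hat\Sigma_{02}.$$
Both steps use the same sample.

## 5. Asymptotic theory

### 5.1 Overview

Write $x_n\prec y_n$ if $x_n/y_n\to0$. As in Li and Kim, we assume throughout that
$$n^{-1/2}\prec\eta_n\prec1,\qquad n^{-1/2}\prec\epsilon_n\prec1 .$$
Thus $a_n\to0$ and $2n^{-1/4}\le a_n\le b_n$.

Both $\hat M$ and $\hat\Sigma_{12|\hat U}$ are built from an expression $\hat B_1^*(\hat A+tI)^{-1}\hat B_2$. The next lemma shows that only the *square* of the error in its ingredients is divided by $t$. The lemma is deterministic, so it treats sampling error and the error in $\hat U$ together.

**Lemma 1.** *Let $A,\hat A$ be bounded, self-adjoint and positive semidefinite, and let $B_k=AR_k$ with $\|R_k\|\le r$ for $k=1,2$. Suppose $\hat A-A$, $\hat B_1-B_1$ and $\hat B_2-B_2$ have Hilbert–Schmidt norms at most $\tau$. Then, for every $t>0$,*
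$$\|\hat B_1^*(\hat A+tI)^{-1}\hat B_2-B_1^*(A+tI)^{-1}B_2\|_{\rm HS}\le3(1+r)^2(\tau+\tau^2/t),\tag{4}$$
$$B_1^*(A+tI)^{-1}B_2=R_1^*AR_2-tR_1^*A(A+tI)^{-1}R_2.\tag{5}$$

### 5.2 Convergence rates

The first application of the lemma gives the rate for the reduced predictor.

**Theorem 2.** *Under Assumptions 1 and 2, $\|\hat F-FT_n\|=O_P(a_n)$.*

The first term of $b_n$ is therefore unnecessary. The second application gives the main theorem.

**Theorem 3.** *Suppose Assumptions 1 to 4 hold, and let $H_n=R_1^*\Sigma_{00}(\Sigma_{00}+\delta_nI)^{-1}R_2$. For any sequence $\delta_n>0$,*
$$\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}-\delta_nH_n\|_{\rm HS}=O_P(a_n+a_n^2/\delta_n).\tag{6}$$
*In particular, if $\delta_n\asymp b_n\to0$, then:*

1. *$\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|=O_P(b_n)$;*
2. *$\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|_{\rm HS}=O_P(b_n)$ if and only if $\sup_n\|H_n\|_{\rm HS}<\infty$;*
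3. *in all cases, $\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|_{\rm HS}=O_P(b_n^{1/2})$.*

Li and Kim assert the bound in part 2 with no condition on $H_n$. The condition holds if $R_1$ or $R_2$ is Hilbert–Schmidt, but it does not follow from their hypotheses. Selection consistency survives in the following form.

**Corollary 4.** *Let $p$ be fixed. Suppose that, for every pair, Assumptions 1 to 4 hold, $\delta_n\asymp b_n\to0$, and $\Sigma_{12|U}=0$ exactly when $(i,j)\notin\mathcal E$. Let $\hat{\mathcal E}$ consist of the pairs with $\|\hat\Sigma_{12|\hat U}\|>\rho_n$, where $b_n\prec\rho_n\prec1$. Then $P(\hat{\mathcal E}=\mathcal E)\to1$. The same holds with the Hilbert–Schmidt norm if $b_n^{1/2}\prec\rho_n\prec1$.*

### 5.3 Rates of the tuning parameters

The bias $\delta_nH_n$ can be reduced by regularizing less. For this we use two conditions that Li and Kim impose in setting up their model, although they do not list them in the theorem.

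**Assumption 5** (Model). $U$ is sufficient. For $k=1,2$ and $g\in\mathcal H_k$, the function $E[g(V_k)\mid U=\cdot\,]$ belongs to $\mathcal H_0$ up to an additive constant.

**Theorem 5.** *Under Assumptions 1 to 5, if $\delta_n\asymp b_n^2$, then*
$$\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|_{\rm HS}=O_P(b_n).$$

This is the conclusion of Li and Kim, with $R_1$ and $R_2$ only bounded. Its proof uses a covering argument that Theorem 3 does not need.

Taking $\eta_n\asymp\epsilon_n\asymp n^{-1/4}$ gives $b_n\asymp n^{-1/4}$, the smallest possible order of $b_n$. The rate $n^{-1/4}$ then holds in operator norm with $\delta_n\asymp n^{-1/4}$. Under Assumption 5 it holds in Hilbert–Schmidt norm with $\delta_n\asymp n^{-1/2}$.

## 6. Counterexamples

Take $p=3$ and $Z=X^3$. Let $X^1,X^2$ take values $\pm1$, with
$$P(X^1=s,X^2=t\mid Z)=\{1+st\,w(Z)\}/4,\qquad|w|\le1 .$$
Let $\kappa_Y,\kappa_0,\kappa_1,\kappa_2$ be the Gaussian kernel $\exp(-\|u-v\|^2)$. We consider two models.

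**Model I.** $Z$ is standard normal and $\kappa_Z$ is Gaussian. Let $f$ be an eigenfunction of $C$ with positive eigenvalue and $\operatorname{var}f(Z)=1$. Since $f$ is bounded, we may take $w=\theta\{f-Ef(Z)\}$ for a small $\theta>0$.

**Model II.** $Z$ is symmetric, $EZ^2=1$, and $P(Z^2>x)\sim c\,x^{-5/4}$ as $x\to\infty$, with $c>0$. Take $\kappa_Z(z,z')=zz'$ and $w(z)=1\{z>0\}$.

**Proposition 6.** *Both models satisfy Assumptions 2 to 5 with $d=1$, and their first-level kernels have finite first moments.*

1. *Model I also satisfies Assumption 1. Whenever $\delta_n\asymp b_n\to0$, we have $\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|_{\rm HS}/b_n\to\infty$ in probability.*
2. *In Model II with $\eta_n=\epsilon_n=\delta_n=n^{-1/4}$, we have $\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|/b_n\to\infty$ in probability.*

The remaining hypothesis of Li and Kim, that certain nonzero eigenvalues be distinct, is automatic when $d=1$. Each model therefore contradicts the printed theorem. Model I does so through the bias, and Model II through the moment condition.

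## 7. Discussion

The two steps of the sufficient graphical model are instances of one perturbation problem, and treating them that way shortens the proof. It also separates the random error from the bias. With the original tuning, the random error has the order claimed by Li and Kim, while the bias can be larger in Hilbert–Schmidt norm. Using the operator norm or a smaller $\delta_n$ removes the discrepancy.

We have kept $p$ and the kernels fixed. We make no claim about the case of growing $p$, or about minimax optimality of the rate $n^{-1/4}$.

## Supplementary Material

An operator written as $O_P(\cdot)$ is measured in operator norm. We use two elementary facts about sample covariances:
$$\|\operatorname{cov}_n(\xi,\zeta)\|_{\rm HS}^2\le E_n\|\xi\|^2\,E_n\|\zeta\|^2,\tag{7}$$
$$\|\operatorname{cov}_n(\xi,\zeta)-\operatorname{cov}(\xi,\zeta)\|_{\rm HS}=O_P(n^{-1/2}).\tag{8}$$
The first is the Cauchy–Schwarz inequality and holds for any sample. The second holds for independent copies of $(\xi,\zeta)$ when $E\|\xi\|^4$ and $E\|\zeta\|^4$ are finite. Indeed, after centering $\xi$ and $\zeta$, the difference is $(E_n-E)(\xi\otimes\zeta)-E_n\xi\otimes E_n\zeta$, and Chebyshev's inequality applies to each average.

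### S1. Proof of Lemma 1

Put $L_k=(A+tI)^{-1}B_k$, so that $\|L_k\|\le r$. The residual
$$D_k=\hat B_k-(\hat A+tI)L_k=(\hat B_k-B_k)-(\hat A-A)L_k$$
satisfies $\|D_k\|_{\rm HS}\le(1+r)\tau$. Substitute $\hat B_k=(\hat A+tI)L_k+D_k$ and $B_k=(A+tI)L_k$. The difference in (4) becomes
$$L_1^*(\hat A-A)L_2+L_1^*D_2+D_1^*L_2+D_1^*(\hat A+tI)^{-1}D_2 .$$
Its Hilbert–Schmidt norm is at most $r^2\tau+2r(1+r)\tau+(1+r)^2\tau^2/t$, which proves (4). Identity (5) follows from $A(A+tI)^{-1}A=A-tA(A+tI)^{-1}$. ∎

### S2. Proof of Theorem 2

*Reduction to $d$ dimensions.* Let $M_n=\Sigma_{ZY}(\Sigma_{YY}+\epsilon_nI)^{-1}\Sigma_{YZ}$. Apply Lemma 1 with $A=\Sigma_{YY}$, $R_1=R_2=Q$ and $t=\epsilon_n$. By (8) and $n^{-1/2}\prec\epsilon_n$,
$$\Delta:=\hat M-M_n=O_P(n^{-1/2}),\qquad M_n=M+O(\epsilon_n).$$
The self-adjoint operator $M_n$ has range in $\operatorname{ran}(CF)$, on which $CFF^*$ is the identity by (1). Hence
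$$\hat M=CF\Lambda_nF^*C+\Delta,\qquad\Lambda_n:=F^*M_nF=\Lambda+O(\epsilon_n).\tag{9}$$
By (2), $\|G\|\,\|\Delta\|=O_P(a_n)$. Using $F=CW$, (2) and (8), we also have
$$GCF-F=G(C-\hat C)F-(I-G\hat C)\{\hat CW+(C-\hat C)W\}=O_P(a_n).\tag{10}$$

*Eigenvalues.* Put $J=G^{1/2}CF$. By (10) and (9),
$$J^*J=I+O_P(a_n),\qquad G^{1/2}\hat MG^{1/2}=J\Lambda J^*+O_P(a_n).$$
The $d$ largest eigenvalues of $J\Lambda J^*$ are those of $\Lambda^{1/2}J^*J\Lambda^{1/2}=\Lambda+O_P(a_n)$. Weyl's inequality says that the $r$th largest eigenvalues of two compact positive semidefinite operators differ by at most the norm of their difference. Therefore $\hat\Lambda=\Lambda+O_P(a_n)$.

*Eigenfunctions.* The $d\times d$ matrix $\Theta=F^*C\hat F=J^*\hat\Phi$ is $O_P(1)$. By (3) and (9),
$$\hat F\hat\Lambda=GCF\Lambda_n\Theta+G\Delta\hat F .$$
This gives $\hat\lambda_d\|\hat F\|\le O_P(1)+o_P(1)\|\hat F\|$, so $\|\hat F\|=O_P(1)$. The same equation and (10) now give
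$$\hat F\Lambda=F\Lambda\Theta+O_P(a_n).$$
Multiplying on the left by $F^*C$ yields $\Theta\Lambda=\Lambda\Theta+O_P(a_n)$. Substituting this back and cancelling $\Lambda$ yields $\hat F=F\Theta+O_P(a_n)$. Finally, (3) and (9) give
$$\Lambda=\Theta^*\Lambda\Theta+O_P(a_n)=\Theta^*\Theta\Lambda+O_P(a_n),$$
so $\Theta^*\Theta=I+O_P(a_n)$.

Thus the entries $\Theta_{rs}$ with $\lambda_r\ne\lambda_s$ are $O_P(a_n)$, and the singular values of $\Theta$ are $1+O_P(a_n)$. Set those entries to zero, and replace the singular values of each remaining diagonal block by $1$. This moves $\Theta$ by $O_P(a_n)$ to a member $T$ of $\mathcal T$. Hence $\|\hat F-FT_n\|\le\|\hat F-FT\|=O_P(a_n)$. ∎

### S3. Proofs of Theorem 3 and Corollary 4

For a transparent kernel, Taylor's formula gives $|\kappa(t,t)-\kappa(s,t)|\le c\|s-t\|^2$ for some constant $c$. Exchanging $s$ and $t$, then adding or subtracting the two differences, we obtain
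$$\|\kappa(\cdot,s)-\kappa(\cdot,t)\|^2\le2c\|s-t\|^2,\qquad|\kappa(s,s)-\kappa(t,t)|\le2c\|s-t\|^2 .$$
The first inequality is the Lipschitz property observed by Li and Kim. The second shows that $s\mapsto\kappa(s,s)$ has zero derivative and is constant. So all the $\xi_k$ and $\hat\xi_k$ are uniformly bounded. By Theorem 2,
$$E_n\|\hat\xi_k-\xi_k\|^2\le2c\,\|\hat F-FT_n\|^2\,E_n\|\phi\|^2=O_P(a_n^2).\tag{11}$$
Now write
$$\hat\Sigma_{kl}=\operatorname{cov}_n(\hat\xi_k-\xi_k,\hat\xi_l)+\operatorname{cov}_n(\xi_k,\hat\xi_l-\xi_l)+\operatorname{cov}_n(\xi_k,\xi_l).$$
By (7), (8) and (11), $\|\hat\Sigma_{kl}-\Sigma_{kl}\|_{\rm HS}=O_P(a_n)$ for all $k,l$. Lemma 1 with $A=\Sigma_{00}$, $B_k=\Sigma_{0k}$ and $t=\delta_n$ gives (6).

If $\delta_n\asymp b_n$, the right side of (6) is $O_P(b_n)$, because $a_n\le b_n$. Part 1 follows from $\|H_n\|\le\|R_1\|\|R_2\|$. Part 2 follows from the triangle inequality, since $H_n$ is not random. Part 3 follows from $x^2/(x+\delta)^2\le x/\delta$, which gives
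$$\delta_n^2\|H_n\|_{\rm HS}^2\le\delta_n\|R_1\|^2\|R_2\|^2\operatorname{tr}\Sigma_{00}.$$
This proves Theorem 3.

In Corollary 4, the estimation error is $o_P(\rho_n)$ for each of finitely many pairs. Since $\rho_n\to0$, the threshold separates the zero operators from the nonzero ones with probability tending to one. ∎

### S4. Proof of Theorem 5

We use two classical inequalities.

* *Hoeffding's inequality in Hilbert space* (Pinelis, 1994, Theorem 3.5). The average of $n$ independent centered random elements with norms at most $B$ has norm exceeding $t$ with probability at most $2\exp\{-nt^2/(2B^2)\}$.
* *Sudakov's inequality* (Ledoux and Talagrand, 1991, Theorem 3.18). Let $\mathcal V$ be a bounded subset of a Euclidean space, and let $\omega=E\sup_{v\in\mathcal V}\langle\gamma,v\rangle$ with $\gamma$ standard normal. Then $\mathcal V$ has an $s$-net of log-cardinality at most $c_0\omega^2/s^2$, where $c_0$ is universal.

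*Residuals.* Let $e_k=\xi_k-E\xi_k-R_k^*(\xi_0-E\xi_0)$ for $k=1,2$. These are bounded, and $\operatorname{cov}(e_1,e_2)=\Sigma_{12|U}$. For $g\in\mathcal H_k$, Assumption 5 gives $E[g(V_k)\mid Z]=h(U)+\text{constant}$ for some $h\in\mathcal H_0$. Then $\Sigma_{00}h=\Sigma_{0k}g=\Sigma_{00}R_kg$, so $(h-R_kg)(U)$ is almost surely constant. Hence $E(\langle g,e_k\rangle\mid Z)=0$, and by separability $E(e_k\mid Z)=0$.

*Decomposition.* For a sample $\zeta_1,\dots,\zeta_n$ in a Hilbert space, let $[\zeta]$ be the operator $h\mapsto n^{-1/2}(\langle h,\zeta_m-E_n\zeta\rangle)_{m=1}^n$. Then $[\zeta]^*[\zeta']=\operatorname{cov}_n(\zeta,\zeta')$ and $\|[\zeta]\|_{\rm HS}^2\le E_n\|\zeta\|^2$. Put
$$S=I-[\hat\xi_0](\hat\Sigma_{00}+\delta_nI)^{-1}[\hat\xi_0]^* .$$
The singular value decomposition of $[\hat\xi_0]$ shows that $\|S\|\le1$ and $\|S[\hat\xi_0]\|\le\delta_n^{1/2}$. By (11), $[\hat\xi_k]-[e_k]=[\hat\xi_0]R_k+O_P(a_n)$. Therefore
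$$\Xi_k:=S([\hat\xi_k]-[e_k])=O_P(a_n+\delta_n^{1/2}).$$
With $N_k=\operatorname{cov}_n(\hat\xi_0,e_k)$, we have
$$\hat\Sigma_{12|\hat U}=[\hat\xi_1]^*S[\hat\xi_2]=[\hat\xi_1]^*\Xi_2+\Xi_1^*[e_2]+\operatorname{cov}_n(e_1,e_2)-N_1^*(\hat\Sigma_{00}+\delta_nI)^{-1}N_2 .$$
The operators $[\hat\xi_1]$ and $[e_2]$ have bounded Hilbert–Schmidt norms, so by (8),
$$\|\hat\Sigma_{12|\hat U}-\Sigma_{12|U}\|_{\rm HS}\le O_P(a_n+\delta_n^{1/2})+\|N_1\|_{\rm HS}\|N_2\|_{\rm HS}/\delta_n.\tag{12}$$

*The bound $\|N_k\|_{\rm HS}=O_P(a_n^{3/2})$.* Condition on $Z_1,\dots,Z_n$. For $v=n^{-1/2}(u_1,\dots,u_n)\in\mathbb R^{nd}$, put
$$N_k(v)=\frac1n\sum_{m=1}^n\Big\{\kappa_0(\cdot,u_m)-\frac1n\sum_{l=1}^n\kappa_0(\cdot,u_l)\Big\}\otimes e_{km}.$$
As a map into the Hilbert–Schmidt operators, this is Lipschitz in $v$, with a deterministic constant independent of $n$. For fixed $v$, it is an average of conditionally independent, centered, bounded terms. Also $N_k=N_k(\hat v)$, where $\hat v=n^{-1/2}(\hat U_1,\dots,\hat U_n)$.

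For $K>0$, consider the set
$$\mathcal V=\big\{n^{-1/2}\big((F+L)^*\phi_m\big)_{m=1}^n:\ L:\mathbb R^d\to\mathcal H_Z,\ \|L\|\le Ka_n\big\},$$
which depends only on $Z_1,\dots,Z_n$. For this set,
$$\omega\le Ka_n\sum_{r=1}^dE_\gamma\Big\|n^{-1/2}\sum_{m=1}^n\gamma_{mr}\phi_m\Big\|\le Ka_nd\,(E_n\|\phi\|^2)^{1/2}.$$
By Sudakov's inequality, $\mathcal V$ has an $a_n^{3/2}$-net of log-cardinality $O_P(1/a_n)$. Hoeffding's inequality, a union bound over the net and the Lipschitz property give
$$\sup_{v\in\mathcal V}\|N_k(v)\|_{\rm HS}=O_P\{(na_n)^{-1/2}+a_n^{3/2}\}=O_P(a_n^{3/2}),$$
where the last step uses $a_n\ge n^{-1/4}$. By Theorem 2, $\limsup_nP(\hat v\notin\mathcal V)\to0$ as $K\to\infty$. This proves the bound on $N_k$.

The right side of (12) is therefore $O_P(a_n+\delta_n^{1/2}+a_n^3/\delta_n)$, which is $O_P(b_n)$ when $\delta_n\asymp b_n^2$. ∎

### S5. Proof of Proposition 6

*The assumptions.* The moment conditions and transparency are immediate. For $g\in\mathcal H_Y$,
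$$E[g(Y)\mid Z]=\text{constant}+\ell(g)w(Z),\qquad\ell(g)=\tfrac14\sum_{s,t=\pm1}st\,g(s,t),$$
and $\ell\ne0$. So $\operatorname{ran}\Sigma_{ZY}$ is spanned by $E[(\phi-E\phi)w(Z)]$.

In Model I this vector is $\theta Cf$, a nonzero multiple of $f\in\operatorname{ran}C^2$, and $U=f(Z)$. In Model II it is nonzero, $C$ is the identity on the one-dimensional space $\mathcal H_Z$, and $U=Z$. The inclusion $\operatorname{ran}\Sigma_{YZ}\subseteq\overline{\operatorname{ran}}\,\Sigma_{YY}$ always holds, and the closure is redundant because $Y$ takes four values. This verifies Assumption 2. In both models $w(Z)$ is a function of $U$, so $U$ is sufficient.

Each of $X^1,X^2$ is a symmetric sign independent of $Z$. Let $\mu=E\kappa_0(\cdot,X^1)\ne0$, and define $R$ by $(R^*h)(x,u)=\mu(x)h(u)$. Because the Gaussian kernel is a product kernel, $R^*/\|\mu\|$ is an isometry and $E(\xi_k\mid Z)=R^*\xi_0$ for $k=1,2$. Assumptions 4 and 5 follow, with $R_1=R_2=R$.

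*Model I.* The function $f$ is continuous and nonconstant, so the support of $U$ contains an interval. If $\Sigma_{00}$ had finite rank, the functions $\kappa_0(\cdot,u)$ for $u$ in this interval would lie in a finite-dimensional space. They are linearly independent, so $\Sigma_{00}$ has infinitely many positive eigenvalues $\nu_1,\nu_2,\dots$. Consequently
$$\|H_n\|_{\rm HS}^2=\|\mu\|^4\sum_{l\ge1}\Big(\frac{\nu_l}{\nu_l+\delta_n}\Big)^2\to\infty,$$
and part 1 follows from (6).

*Model II.* Here $b_n\asymp n^{-1/4}$. Let $\hat\sigma^2$ be the sample variance of $Z$. By the stable central limit theorem (Feller, 1971, Section XVII.5), $n^{1/5}(\hat\sigma^2-1)$ converges in law to a nondegenerate stable distribution, which has no atoms. We have $\hat U=\hat\beta Z$, where
$$\hat\beta=G^{1/2}=\hat\sigma^{-1}+O_P(n^{-1/4}).$$
Thus $\hat\beta\to1$ and $n^{1/4}|\hat\beta-1|\to\infty$ in probability.

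Choose $h\in\mathcal H_1=\mathcal H_2$ with $h(\pm1,u)=\pm e^{-u^2}$. A multiple of $\kappa_1(\cdot,(1,0))-\kappa_1(\cdot,(-1,0))$ has this property. Put
$$q(\beta)=E[w(Z)e^{-2\beta^2Z^2}],\qquad q_n(\beta)=E_n[X^1X^2e^{-2\beta^2Z^2}].$$
Since $Rh=0$, we have $\langle h,\Sigma_{12|U}h\rangle=q(1)$.

Given $Z_1,\dots,Z_n$, the number $\hat\beta$ is fixed, and for each $k=1,2$ the observations of $X^k$ are independent symmetric signs. So $\hat\Sigma_{0k}h$ and $E_nh(X^k,\hat U)$ are $O_P(n^{-1/2})$, and
$$\langle h,\hat\Sigma_{12|\hat U}h\rangle=q_n(\hat\beta)+O_P(n^{-3/4}).$$
Now $q_n(1)=q(1)+O_P(n^{-1/2})$, $q_n'(1)\to q'(1)<0$ in probability, and $q_n''$ is bounded on $[1/2,2]$ uniformly over samples. Taylor's formula gives
$$\langle h,(\hat\Sigma_{12|\hat U}-\Sigma_{12|U})h\rangle=\{q'(1)+o_P(1)\}(\hat\beta-1)+O_P(n^{-1/2}),$$
which proves part 2. ∎
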